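# Truth or Herding? The Sample Complexity of Unsupervised Label Aggregation under Ising Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Dependent judges may agree because an item has a certain label, or because they have fallen into a collective mode unrelated to the label. We determine how many unlabeled items it takes to tell the two apart. The votes of $K$ judges follow one unknown Ising model in each of two classes, and the Bayes risk is exponentially small in $K$. For independent judges, a constant number of items is enough. For dense couplings, of size $O(1/K)$, we prove that the answer is $\sqrt K$ up to logarithmic factors. A polynomial-time procedure recovers the labels from $\tilde O(\sqrt K)$ items at every temperature, including critical ones, even when the couplings depend on the class. With $o(\sqrt K)$ items, every procedure can be driven arbitrarily close to chance, even when the couplings are shared and of low rank. For arbitrary interaction graphs of bounded width, $\tilde O(K)$ items suffice. Both upper bounds are far below the $K^2$ items needed to learn an Ising distribution.

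## 1 Introduction

When a panel of LLM judges grades a collection of items, the true labels $Y\in\{0,1\}$ are usually unavailable. The rule that combines the votes $J\in\{0,1\}^K$ must then be learned from the votes themselves. Under *conditional independence* (CI) this is well understood [9, 12, 22]. The label is the only source of agreement, so finding the clusters in the data amounts to finding the truth.

Balasubramanian, Podkopaev and Kasiviswanathan [3] replace CI by a hierarchy of Ising models, with couplings that are either shared by the classes or specific to each. They exhibit Curie–Weiss panels on which the Bayes rule is asymptotically perfect, while the CI rule errs on a constant fraction of items. Their Bayes rule is given the true parameters. They leave open whether its advantage survives when the parameters must be learned without labels, and at what statistical and computational cost.

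The difficulty is that clusters no longer identify labels. At low temperature a single Ising model has several phases, in each of which the judges agree. We call this *herding*. A herding phase and a true class can have the same vote frequencies and the same variance of the vote total. Learning the whole model is an expensive way to separate them, since even one Ising law requires order $K^2$ items to learn in total variation [10].

We show that the cost of separating them is $\sqrt K$ items. For small constant error, the picture is as follows.

| Judges | Training data | Items needed |
|---|---|---|
| Conditionally independent | unlabeled | $O(1)$ |
| Dense Ising | labeled | $O(1)$ |
| **Dense Ising, shared or class-dependent couplings** | **unlabeled** | $\tilde\Theta(\sqrt K)$ |
| **Ising on any graph of bounded width** | **unlabeled** | $\tilde O(K)$ |

### 1.1 Our Contributions

- **A Sublinear Unsupervised Aggregator.** Theorem 1(1) gives a polynomial-time procedure that labels items correctly after $\tilde O(\sqrt K)$ unlabeled items. It needs no partition function, no initialization, and no assumption on the temperature or the number of phases. Individual judges may be uninformative.

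- **A Matching Lower Bound.** Theorem 1(2) constructs panels in which the true label imitates a herding phase until order $\sqrt K$ items have been seen. The bound applies to all procedures, including every variant of EM.

- **Arbitrary Interaction Graphs.** Theorem 2 allows strong pairwise couplings and shows that $\tilde O(K)$ items suffice, again at every temperature.

Earlier work, and the ideas we take from it, are discussed in Appendix A.

## 2 Dependent Judge Models

### 2.1 Class-dependent Ising Model

We code votes as spins $X=2J-1\in\{\pm1\}^K$. Items $(X,Y)$ are independent draws from a law $\mathrm P$ with $\mathrm P(Y=1)=\pi$ and
$$
\mathrm P(X=x\mid Y=y)\propto e^{H_y(x)},\qquad H_y(x)=\tfrac12x^\top W^{(y)}x+h^{(y)}\cdot x .
$$
Each $W^{(y)}$ is symmetric with zero diagonal. The couplings are *shared* if $W^{(0)}=W^{(1)}$, and CI is the case in which both vanish.

The *local field* is $\theta^{(y)}(x)=W^{(y)}x+h^{(y)}$. For an item $(X,Y)$ we write
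$$
m=\tanh\theta^{(Y)}(X),\qquad r=X-m .
$$
Thus $m_j$ is the mean of vote $j$ given the label and the other votes.

**Bayes Rule.** The posterior log-odds $\Lambda$ equal $H_1-H_0$ plus a constant. We view $\Lambda$ as a polynomial on $\mathbb R^K$, so that $\nabla\Lambda=\theta^{(1)}-\theta^{(0)}$. The Bayes rule $\mathbf 1\{\Lambda\ge0\}$ has risk $R^\star$.

### 2.2 Model Classes and Risk

Fix $\lambda\ge1$ and $\gamma\in(0,\frac12)$. The *bounded-width class* $\mathcal B_K(\lambda,\gamma)$ consists of the models satisfying, for all $j$ and $y$,
$$
\sum_k|W^{(y)}_{jk}|\le\lambda,\qquad |h^{(y)}_j|\le\lambda,\qquad \gamma\le\pi\le1-\gamma,\qquad R^\star\le e^{-\gamma K}.
$$
The *dense class* $\mathcal D_K(\lambda,\gamma)$ is the subclass with $|W^{(y)}_{jk}|\le\lambda/K$. The condition on $R^\star$ says that the information in the panel grows in proportion to its size. It is our only separation assumption.

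Unlabeled data cannot reveal which class is called $1$, so we measure success on pairs. An *$n$-item rule* receives $n$ unlabeled items and the votes of two further items, and guesses whether those two have the same label. Its error probability is denoted by $\mathcal R$.

Given one labeled reference item, such a rule is an aggregator of risk $\mathcal R$. Conversely, an aggregator of risk $R$ gives $\mathcal R=2R(1-R)$.

## 3 Sample Complexity Results

### 3.1 Dense Panels

**Theorem 1 (The square-root law).**

1. **($\tilde O(\sqrt K)$ Items Suffice)** For all $\lambda,\gamma$ there are a constant $C$ and a randomized polynomial-time rule with the following property. For all large $K$, the rule uses at most $\sqrt K(\log K)^C$ items and satisfies
$$
\sup_{\mathcal D_K(\lambda,\gamma)}\mathcal R\le \frac{C}{\log K}.
$$

2. **($\Omega(\sqrt K)$ Items Are Necessary)** There are absolute constants $C,c>0$ such that, for every integer $q\ge2$ and all large $K$, every $n$-item rule satisfies
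$$
\sup_{\mathcal D_K(Cq,\,c/q)}\mathcal R\ \ge\ \frac12-\frac1{2\sqrt q}-C(n+2)\sqrt{\frac qK}.
$$
This remains true when $\pi=\frac12$ and the couplings are shared and form the off-diagonal part of a positive semidefinite matrix of rank $q$.

The rule in part 1 knows only $\lambda$ and $\gamma$. Its operations are singular value decompositions, convex programs and real arithmetic.

It rests on one observation. If vote vectors $z,z'$ belong to the same class, the difference of their local fields is $W(z-z')$. Local fields are much easier to estimate than $W$. The hypothesis "same label" therefore predicts one matrix–vector product, and this prediction can be checked against the fluctuations of items that resemble $z$. Appendix B illustrates the idea, Appendix C gives the procedure, and Appendix D contains all proofs.

**Remark 1 (The separation survives learning).** The Curie–Weiss models in Theorems 1 and 2 of [3] lie in $\mathcal D_K(\lambda,\gamma)$ for suitable constants. Indeed, their absolute magnetizations concentrate exponentially at different values in the two classes. On these models, our rule has vanishing risk once one reference item names the classes. By [3], the CI rule has nonvanishing risk even with exact marginals.

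**Remark 2 (The baselines in the table).** Under CI, the class means are at distance $\Omega(\sqrt K)$ by Lemma 2(c). Once the training votes $X^i$ include both classes, $\max_i|(X-X')\cdot X^i|$ is $o(K)$ for equal labels and $\Omega(K)$ for different labels.

In $\mathcal D_K$, the function $\Lambda/K$ is a linear form of bounded norm in the bounded features $(1,x/\sqrt K,xx^\top/K)$. It has margin $\gamma/2$ by (1) below, so the perceptron needs $O(1)$ labeled items. The cost $\sqrt K$ arises only when dependence and missing labels occur together.

### 3.2 Extension to Arbitrary Interaction Graphs

Judges from one model family may be strongly coupled. The next result allows such couplings on any graph.

**Theorem 2 (Bounded-width panels).** For all $\lambda,\gamma$ there are a constant $C$ and a rule with the following property. For all large $K$, the rule uses at most $K(\log K)^C$ items, runs in time $K^{O(\log K)}$, and satisfies $\sup_{\mathcal B_K(\lambda,\gamma)}\mathcal R\le C/\log K$.

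## 4 Limitations and Conclusion

Our results are asymptotic in $K$. The power of $\log K$ in Theorem 1 grows with $\lambda$, and we make no claim about panels of a few judges. For $\mathcal B_K$, the exact exponent lies between $\frac12$ and $1$ and remains open. The upper bounds concern new procedures, and do not establish convergence of the pseudo-likelihood EM used in [3].

For dense panels, the question is settled up to logarithmic factors. Unlabeled votes distinguish truth from herding long before they determine the model, and a polynomial-time procedure attains the optimal exponent.

---

# Appendix

## A Related Works

The model and the question come from [3]. Under CI, optimal error exponents and algorithms are known [12, 22]. Methods for dependent annotators exploit hierarchical groups [13] or sparse graphs [20], or reduce the violations of CI before applying a CI method [15]. Under unrestricted dependence, Chen, Rambachan and Tamer [6] obtain partial identification from external restrictions.

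Mixtures of graphical models with sparse separators are studied in [2]. Sood and Shah [18] treat mixtures that include Ising models with a shared interaction matrix, and bound its estimation error in Frobenius norm. We allow class-dependent matrices and do not recover them. We know of no earlier determination of the number of unlabeled items needed under dense Ising dependence.

The closest idea to our test comes from physics. Nguyen and Berg [16], and Decelle and Ricci-Tersenghi [8], cluster samples from *one* low-temperature model and apply mean-field equations and linear response within the clusters to reconstruct it. We use these relations to decide whether two clusters come from one model.

Estimating a squared covariance norm from $\sqrt K$ samples is familiar from [11, 14]. Our imputer resembles robust synthetic control [1], and combining two independent imputers is a second-order correction in the spirit of [17]. Conditioning on a subset of spins to obtain results at all temperatures is used in [7]. The lower bound combines the classical second-moment method with the Hubbard–Stratonovich transformation; a related comparison appears in [4]. Theorem 2 uses nodewise logistic regression [21] and Maurey's sampling argument.

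## B Motivating Example

This appendix is informal and is not used in the proofs.

In a low-temperature Curie–Weiss panel, the votes are independent given a field $s(\alpha+Z/\sqrt K)$. Here $s$ is a spontaneous sign and $Z$ is nearly Gaussian. Compare a second panel in which $s=2Y-1$ and judge $j$ has field $s(\alpha+u_jZ/\sqrt K)$, with unknown loadings $u_j$ of mean one.

The two panels have the same clusters and essentially the same vote total. They differ in how individual judges move with $Z$. With $n$ items, the signal-to-noise ratio for one judge is $n/K$. Summing $K$ squared statistics gives a signal of size $n$ against noise of size $\sqrt K$.

To detect this difference in general, recall linear response. Within a phase of mean $m$, the covariance is approximately $(\operatorname{diag}(1-m^2)^{-1}-W)^{-1}$. Hence, if $Wv=b$,
$$
\operatorname{Cov}\Big(\sum_j\Big(\frac{v_j}{1-m_j^2}-b_j\Big)X_j,\ X\Big)\approx v .
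$$
We test this relation with $v$ a difference of two vote vectors and $b$ the difference of their local fields. Phases may be critical or form a continuum, so the actual procedure imputes a separate mean for each item.

## C Label Recovery via a Response Test

Let $\kappa=\lceil\log K\rceil$, and let $p=\kappa^{O(\lambda^2)}$ be the dimension bound in Lemma 2. For a large integer constant $D$, put
$$
M=\lceil\sqrt K\rceil\kappa^D,\quad \ell=p\kappa^4,\quad N=\ell M,\quad \tau=\kappa\sqrt K,\quad c_0=\frac{\gamma}{5\lambda}.
$$
Let $\operatorname{clip}_\tau$ denote projection onto $[-\tau,\tau]$. Fix a $C^3$ function $f:\mathbb R\to\mathbb R$ that equals $\operatorname{artanh}$ on $[-\tanh2\lambda,\tanh2\lambda]$ and has $f',f'',f'''$ bounded. For a vector $u$, let $u_S$ be its restriction to $S$, extended by zero.

**Imputer on a Set $S$ of Judges.** Draw $M$ *donors* $x^1,\dots,x^M$ and $N$ *references*. For a query $x=x^0$, let $\mathbf X$ have rows $x^0_S,\dots,x^M_S$. Let $\mathbf X'$ have as rows the $S$-votes of the references.

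Let $\Pi$ be the orthogonal projector in $\mathbb R^{M+1}$ onto the span of the all-ones vector and those left singular vectors of $\mathbf X\mathbf X'^\top$ whose singular values exceed the $(p+1)$-st largest. Call $x$ *covered* if some $L\in\mathbb R^M$ satisfies
$$
\Pi(1,-L)^\top=0,\qquad\|L\|_\infty\le\ell/M .
$$
In that case, take the solution $L(x)$ of least Euclidean norm and return $\mu(x)=\sum_iL_i(x)x^i$. The weights sum to one and depend only on $S$-votes.

**Algorithm 1: Test$(z,z')$.** All batches are fresh.

1. Put each judge in $S$ or in $A$ by a fair coin. From $\mathrm P$, train imputers $\mu,\mu'$ on $S$ and an imputer $\mu^\dagger$ on $A$. Let $\hat\theta_j=f(\mu_j)$ for $j\in A$ and $\hat\theta_j=f(\mu_j^\dagger)$ for $j\in S$. Define
$$
v=2(z-z')_A,\qquad b=\hat\theta(z)-\hat\theta(z'),\qquad a_j(x)=f'\Big(\frac{\mu_j(x)+\mu'_j(x)}2\Big),
$$
$$
T(x)=\sum_{j\in A}v_j\big[f(\mu_j(x))+a_j(x)(x_j-\mu_j(x))\big]-b\cdot x .
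$$

2. Let $\mathcal N$ be the set of $x$ that are covered by $\mu$ and $\mu'$ and satisfy $\|\mu(x)-\mu(z)\|\le c_0\sqrt K/2$. By rejection sampling, train an imputer $\mu''$ on $S$ from $\mathrm P(\cdot\mid X\in\mathcal N)$. Using its donors and weights, define
$$
\hat r(x)=x-\mu''(x),\qquad w(x)=\operatorname{clip}_\tau\Big(T(x)-\sum_iL_i(x)T(x^i)\Big)\hat r(x)-v .
$$

3. Draw two batches of $M$ items that lie in $\mathcal N$ and are covered by $\mu''$. Let $\hat w_1,\hat w_2$ be the batch averages of $w$. Accept if $\hat w_1\cdot\hat w_2\le K/\kappa$.

The test rejects if $z$ or $z'$ is uncovered in step 1, or if more than $\kappa^3N$ items are needed.

The rule in Theorem 1(1) answers "same label" exactly when Test$(z,z')$ and Test$(z',z)$ both accept. It uses at most $2\kappa^3N=\sqrt K\,\kappa^{O(1)}$ items.

## D Proofs from Section 3

### D.1 Preliminaries

Throughout, $K$ is large, and $c,C>0$ depend only on $\lambda,\gamma$. We write $U\lesssim V$ for $U\le\kappa^CV$, where the exponent does not depend on $D$.

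An event holds *with overwhelming probability* (w.o.p.) if its failure probability decays faster than every power of $K$, uniformly over the model class. This property survives polynomially many intersections and changes of measure with density $\lesssim1$. By Markov's inequality, it also survives conditioning, outside a negligible set of conditioning values. In the upper-bound proofs all quantities are polynomially bounded, so the exceptional events can be ignored in expectations.

Since $R^\star=\mathbb E(1+e^{|\Lambda|})^{-1}$, we have $\mathrm P(|\Lambda|\le\gamma K/2)\le2e^{-\gamma K/2}$. The Bayes rule errs with probability at most $e^{-\gamma K}$. Therefore
$$
(2Y-1)\Lambda(X)\ge\gamma K/2\quad\text{w.o.p.}\tag{1}
$$

We use the matrix Chernoff inequality [19, Theorem 1.1] in the following form. If independent vectors $g_i$, in dimension at most $K$, satisfy $\|g_i\|^2\le B$ and $\|\sum_i\mathbb Eg_ig_i^\top\|\le B$, then $\|\sum_ig_ig_i^\top\|\le\kappa^2B$ w.o.p.

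Let $\partial_jG=\frac12(G|_{x_j=1}-G|_{x_j=-1})$.

**Lemma 1 (Residuals).** In $\mathcal B_K$, the following hold given $Y$. They also hold given $(Y,X_S)$, for any set $S$, with coordinates restricted to $S^c$.

(a) For every function $G$, $\mathbb E[r_jG(X)]=\mathbb E[(1-m_j^2)\partial_jG(X)]$.

(b) For fixed $u$, $\mathrm P(|u\cdot r|>t\|u\|)\le2e^{-ct^2}$. If $u_j(x)$ does not depend on $x_j$ and $\|u_j\|_\infty+\sum_k\|\partial_ku_j\|_\infty\le C$ for all $j$, then $\mathrm P(|u(X)\cdot r|>t\sqrt K)\le2e^{-ct^2}$.

(c) If $\varphi(x)=d_0+d\cdot x$ and $\|d\|_\infty\le\sqrt K/4$, then $\mathbb E\min(\varphi^2,K)\ge c\min(\|d\|^2,K)$.

*Proof.* Conditioning on votes leaves an Ising model with the same local fields, so it suffices to condition on $Y$.

(a) Write $G=G_0+x_j\partial_jG$, with $G_0$ independent of $x_j$, and condition on the other votes.

(b) We apply [5, Theorem 1.5]. It states that if $(X,X')$ is exchangeable, $F$ is antisymmetric, $g(X)=\mathbb E[F(X,X')\mid X]$, and $\frac12\mathbb E[|(g(X)-g(X'))F|\mid X]\le B$, then $\mathrm P(|g|>t)\le2e^{-t^2/(2B)}$.

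Obtain $X'$ by resampling a uniform coordinate $I$ from its conditional law, and take $F=Ku_I(X)(X_I-X'_I)$. Then $g=u\cdot r$, and we may take
$$
B=2\sum_k\|u_k\|_\infty\Big(\|u_k\|_\infty+\sum_j\big(\|u_j\|_\infty|W_{jk}|+2\|\partial_ku_j\|_\infty\big)\Big).
$$
This is at most $2(1+\lambda)\|u\|^2$ in the first case and $CK$ in the second.

(c) Let $g=\operatorname{clip}_{\sqrt K}(\varphi)$. Then $d_j\partial_jg\ge0$ always, and $d_j\partial_jg=d_j^2$ when $|\varphi|\le\sqrt K/2$. Since $1-m_j^2\ge c$, parts (a) and (b) give
$$
c\|d\|^2\,\mathrm P(|\varphi|\le\sqrt K/2)\le\mathbb E[(d\cdot r)g]\le C\|d\|(\mathbb Eg^2)^{1/2}.
$$
If the probability is at least $\frac12$, then $\mathbb Eg^2\ge c\|d\|^2$. Otherwise $\mathbb Eg^2\ge K/8$. ∎

### D.2 Geometry of Dense Panels

**Lemma 2.** For every model in $\mathcal D_K$, the following hold.

(a) There is a subspace $\mathcal V$ of dimension at most $p=\kappa^{O(\lambda^2)}$ with $\operatorname{dist}(m,\mathcal V)\lesssim1$ w.o.p.

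(b) There are $C$ fixed balls of radius $c_0\sqrt K/10$ whose union contains $m$ w.o.p.

(c) For two independent items, w.o.p. the event $Y\ne Y'$ implies
$$
\|m-m'\|\ge c_0\sqrt K,\qquad\max\big(\|\nabla\Lambda(X)\|,\|\nabla\Lambda(X')\|\big)\ge\gamma\sqrt K/2 .
$$

*Proof.* The rows of $W^{(0)}$ and $W^{(1)}$ have norm at most $\lambda/\sqrt K$. By Lemma 1(b), $\|W^{(0)}r\|+\|W^{(1)}r\|\lesssim1$ w.o.p.

For (a) and (b), it suffices to treat one class. Let the columns of $U$ be orthonormal eigenvectors of $W$ for the eigenvalues of modulus greater than $\frac18$. Since $\|W\|_F\le\lambda$, there are $d\le64\lambda^2$ of them. Put $W_0=W(I-UU^\top)$ and
$$
\Phi_\zeta(\nu)=\tanh\big(h+\sqrt K\,WU\zeta+W_0\nu\big).
$$
For $\zeta\in\mathbb R^d$, this map is a $\frac18$-contraction of $\mathbb R^K$. Its fixed point $\nu(\zeta)$ is $2\lambda\sqrt K$-Lipschitz in $\zeta$.

For $\zeta=U^\top X/\sqrt K$, which lies in the unit ball, we have $m=\Phi_\zeta(X)$. Hence $\|m-\Phi_\zeta(m)\|\le\|W_0r\|\le\|Wr\|$, and $\|m-\nu(\zeta)\|\lesssim1$ w.o.p. Covering the unit ball proves (b).

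For (a), we extend $\nu$ to complex arguments. Fix a real $\zeta_0$ and let $\varepsilon=1/(8\lambda^2)$. Consider complex $\zeta,\nu$ with
$$
\|\zeta-\zeta_0\|\le\varepsilon,\qquad\|\nu-\nu(\zeta_0)\|\le4\lambda\varepsilon\sqrt K .
$$
The rows of $WU$ and $W_0$ have norm at most $\lambda/\sqrt K$. So each argument of $\tanh$ has imaginary part at most $5\lambda^2\varepsilon<\pi/4$ in modulus, and there $|\tanh'|\le2$. It follows that $\Phi_\zeta$ is a $\frac14$-contraction on this ball and $\|\Phi_\zeta(\nu)-\nu(\zeta_0)\|\le3\lambda\varepsilon\sqrt K$.

As a uniform limit of iterates, $\nu(\zeta)$ is therefore holomorphic, with norm at most $2\sqrt K$. By Cauchy's estimate along complex lines, its Taylor polynomial of degree $\kappa$ has error at most $2\sqrt K\,2^{-\kappa}\le1$ on $\|\zeta-\zeta_0\|\le\varepsilon/2$. This polynomial has at most $(\kappa+1)^d$ vector coefficients. Cover the unit ball by $C$ such balls, and let $\mathcal V$ be the span of all the coefficients.

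For (c), inequality (1) gives $|\Lambda(X)-\Lambda(X')|\ge\gamma K$. The identity
$$
\Lambda(X)-\Lambda(X')=\tfrac12(X-X')\cdot\big(\nabla\Lambda(X)+\nabla\Lambda(X')\big)
$$
proves the second bound. Also, w.o.p.,
$$
|\Lambda(X)-\Lambda(m)|=\big|(h^{(1)}-h^{(0)})\cdot r+\tfrac12(X+m)^\top(W^{(1)}-W^{(0)})r\big|\lesssim\sqrt K .
$$
As $\Lambda$ is $4\lambda\sqrt K$-Lipschitz on $[-1,1]^K$, the first bound follows. ∎

**Lemma 3 (Half of the panel suffices).** W.o.p. the random set $S$, and likewise $A$, satisfies
$$
\|u\|\lesssim\|u_S\|+\|u\|_\infty+\operatorname{dist}(u,\mathcal V)\qquad\text{for all }u\in\mathbb R^K.\tag{2}
$$

*Proof.* By scaling, consider $u$ with $\|u\|_\infty\le1$ and $\operatorname{dist}(u,\mathcal V)\le1$. This set contains a $4$-net of size at most $K^p$. For a net point with $\|u\|^2\ge16p\kappa^2$, Chernoff's bound gives $\|u_S\|^2\ge\|u\|^2/4$, except with probability $e^{-p\kappa^2}$. A union bound yields $\|u\|\le2\|u_S\|+C\kappa\sqrt p$ on the whole set. ∎

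### D.3 Accuracy of the Imputer

Put $\rho=\sqrt{K/M}$, so that $1\le\rho\le K^{1/4}\kappa^{-D/2}$. The imputation error for an item splits into a mismatch and a noise term:
$$
e:=m-\mu(X)=\bar e+\tilde e,\qquad\bar e=m-\sum_iL_im^i,\qquad\tilde e=-\sum_iL_ir^i .
$$

**Lemma 4.** Suppose $S$ satisfies (2). Draw the training data and an independent query item from a law $Q$ with $dQ/d\mathrm P\lesssim1$. There are a training event $\mathcal G$ and a training-dependent set $\mathcal O$ of $S$-vote vectors with the properties below. Call the query *regular* if $\mathcal G$ holds, the query is covered, and $X_S\in\mathcal O$. Set $\bar e=\tilde e=0$ for irregular queries.

(a) The event $\mathcal G$ has probability $1-O(\kappa^{-2})$. On it, $Q(\text{uncovered})\le\kappa^{-2}$ and $Q(X_S\notin\mathcal O)\le1/(\kappa^2M)$.

(b) $\mathbb E\|\bar e\|^2\lesssim\rho$. W.o.p., $\|\bar e\|^2\lesssim M\rho$ and $\|\bar e\|_\infty+\operatorname{dist}(\bar e,\mathcal V)\lesssim1$.

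(c) W.o.p. $\|\tilde e\|\lesssim\rho$. For any $u$ independent of the donors, $|u\cdot\tilde e|\lesssim\|u\|$ w.o.p. If $Q=\mathrm P$, then $\|\tilde e_{S^c}\|_\infty\lesssim M^{-1/2}$ w.o.p.

*Proof.* The weights satisfy $\|L\|_1\le\ell\lesssim1$ and $\|L\|\lesssim M^{-1/2}$.

*Coverage.* Let $s_i$ be the supremum of $|g_i|/\|g\|_1$ over nonzero $g$ in the range of $\Pi$. This space has dimension at most $p+1$. By Auerbach's lemma, it has a basis $(g^k)$ with $\|g^k\|_1=1$ in which every $g$ has coefficients of modulus at most $\|g\|_1$. Hence $s_i\le\sum_k|g^k_i|$ and $\sum_is_i\le p+1$. By exchangeability, $\mathbb Es_0\le(p+1)/(M+1)$.

If the query is uncovered, a separating hyperplane gives $g$ in the range of $\Pi$ with $g_0>(\ell/M)\sum_{i\ge1}|g_i|$. Then $s_0>\ell/(M+\ell)$. This has probability at most $4p/\ell=4\kappa^{-4}$.

*Leverage.* Let $\Xi$ be the orthogonal projector onto $\{u_S:u\in\mathcal V\}$. Define
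$$
\Gamma=\Xi\mathbf X'^\top\mathbf X'\Xi+I,\qquad\omega(x)=(\Xi x_S)^\top\Gamma^{-1}\Xi x_S,\qquad\mathcal O=\{\omega<1\}.
$$
With $g=\Xi x_S$, we have $\omega/(1+\omega)=g^\top(\Gamma+gg^\top)^{-1}g$. The corresponding quantities for the query and the $N$ references are exchangeable and sum to at most $p$. Thus $\mathbb E\min(\omega,1)\le2p/N=2/(\kappa^4M)$.

Let $\mathcal G$ be the event that $\sum_{i=1}^M\omega(x^i)<1$ and that the two bounds in (a) hold. Markov's inequality proves (a).

*Mismatch.* By Lemmas 1(b) and 2(a), the vector $g=(I-\Xi)X_S$ satisfies $|u\cdot g|\lesssim\|u\|$ w.o.p. for each fixed $u$. In particular $\|\mathbb Egg^\top\|\lesssim1$. Since $N\le K$, matrix Chernoff gives $\|\mathbf X'(I-\Xi)\|^2\lesssim K$ w.o.p.

Given $\mathbf X'$, the rows of $\mathbf E=\mathbf X(I-\Xi)\mathbf X'^\top$ are independent. Their squared norms are $\lesssim NK\lesssim MK$ w.o.p., and their second-moment matrices have norm $\lesssim K$. Truncating the rows and applying matrix Chernoff again gives $\|\mathbf E\|^2\lesssim MK$ w.o.p.

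Since $\mathbf X\mathbf X'^\top-\mathbf E$ has rank at most $p$, we have $\|(I-\Pi)\mathbf X\mathbf X'^\top\|\le\|\mathbf E\|$. Hence $\mathbf B=(I-\Pi)\mathbf X\Xi$ satisfies $\|\mathbf B\mathbf X'^\top\|\le2\|\mathbf E\|$.

For a regular query, the event $\mathcal E=\{\sum_{i=0}^M\omega(x^i)\le2\}$ holds. On $\mathcal E$ we have $\Xi\mathbf X^\top\mathbf X\Xi\preceq2\Gamma$, and so w.o.p.
$$
\|\mathbf B\|^4\le\|\mathbf X\Xi\mathbf B^\top\|^2\le2\|\mathbf B\mathbf X'^\top\|^2+2\|\mathbf B\|^2\le8\|\mathbf E\|^2+2(M+1)K\lesssim MK .
$$
As $\mathbf B$ has rank at most $p$, this gives $\|\mathbf B\|_F^2\lesssim\sqrt{MK}=M\rho$. The event $\mathcal E$ is symmetric in the query and the donors. By exchangeability, the query's row therefore satisfies $\mathbb E[\mathbf 1_{\mathcal E}\|\mathbf B_0\|^2]\lesssim\rho$.

Let $\bar L=(1,-L)$, so that $\bar e=\sum_{i\ge0}\bar L_im^i$. The bound on $\|L\|_1$ gives $\|\bar e\|_\infty+\operatorname{dist}(\bar e,\mathcal V)\lesssim1$ w.o.p. Since $\Pi\bar L=0$,
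$$
\Xi\bar e_S=\mathbf B^\top\bar L-\sum_{i\ge0}\bar L_i\,\Xi r^i_S .
$$
W.o.p. every $\|\Xi r^i_S\|\lesssim1$. Also $\|(I-\Xi)\bar e_S\|\le\operatorname{dist}(\bar e,\mathcal V)$. With (2), we obtain
$$
\|\bar e\|\lesssim\|\mathbf B_0\|+\|L\|\|\mathbf B\|+1\lesssim\|\mathbf B_0\|+\sqrt\rho ,
$$
which proves (b).

*Noise.* By matrix Chernoff, the matrix with rows $r^i$ has norm $\lesssim\sqrt K$ w.o.p., so $\|\tilde e\|\lesssim\rho$. Next, $|u\cdot\tilde e|\le\ell\max_i|u\cdot r^i|$, and Lemma 1(b) applies.

Finally, condition on all labels and $S$-votes. This fixes $L$. For $j\notin S$, the variables $r^i_j$ are independent over $i$, centered and bounded. Hoeffding's inequality gives the last claim. ∎

### D.4 Proof of Theorem 1(1)

Call an event *typical* if it has probability $1-O(1/\kappa)$. We analyze Test$(z,z')$ for two independent items with labels $y,y'$. Write $W=W^{(y)}$, $h=h^{(y)}$ and
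$$
\delta=\theta^{(y')}(z')-\theta^{(y)}(z'),\qquad\|\delta\|_\infty\le4\lambda .
$$
If $y=y'$, then $\delta=0$. Otherwise $\delta=\pm\nabla\Lambda(z')$. By Lemma 2(c) and Hoeffding's inequality over the split, w.o.p. at least one of the two tests then has
$$
\|\delta_A\|^2\ge\gamma^2K/16.\tag{3}
$$
It suffices to show that, on a typical event, the test accepts when $\delta=0$ and rejects when (3) holds.

**Step 1: The predicted product.** Define $\delta'$ by $Wv-b=\delta+\delta'$. We claim that typically
$$
\|\delta'\|\lesssim\rho,\qquad\|\operatorname{proj}_{\mathcal V}\delta'\|\lesssim\sqrt\rho.\tag{4}
$$
Indeed,
$$
\delta'=W\big(v-(z-z')\big)-\big(\hat\theta(z)-\theta^{(y)}(z)\big)+\big(\hat\theta(z')-\theta^{(y')}(z')\big).
$$
The vector $v-(z-z')$ is $z-z'$ with independent random signs. So the first term has entries $\lesssim K^{-1/2}$ and norm $\lesssim1$ w.o.p.

By Lemma 4 and Markov's inequality, typically $z$ and $z'$ are regular for $\mu,\mu',\mu^\dagger$, with $\|\bar e\|^2\lesssim\rho$ in each case. For either item and $j\in A$,
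$$
\hat\theta_j-\theta_j=-f'(m_j)\tilde e_j+O(\tilde e_j^2+|\bar e_j|).
$$
The remainder has norm $\lesssim M^{-1/2}\rho+\sqrt\rho\lesssim\sqrt\rho$. By Lemma 4(c), the leading term has norm $\lesssim\rho$, and its inner product with each vector of a fixed orthonormal basis of $\mathcal V$ is $\lesssim1$. The coordinates in $S$ are treated in the same way, using $\mu^\dagger$. This proves (4).

**Step 2: The neighborhood is large and pure.** A regular item has $\|m-\mu(X)\|=o(\sqrt K)$ w.o.p. By Lemma 2(c), a regular item in $\mathcal N$ therefore has label $y$ w.o.p.

Conversely, assign each item to the first ball of Lemma 2(b) that contains its mean vector. Typically the cell of $z$ has probability at least $2/\kappa$. W.o.p., the items of that cell which are regular for $\mu$ and $\mu'$ lie in $\mathcal N$. With Lemma 4(a), typically $\mathrm P(\mathcal N)\ge1/\kappa$.

Put $Q=\mathrm P(\cdot\mid X\in\mathcal N)$. Call an item *clean* if it lies in $\mathcal N$, has label $y$, and is regular for $\mu$ and $\mu'$. Then, typically,
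$$
Q(\text{not clean})\le3/(\kappa M).\tag{5}
$$

**Step 3: Linearization.** Let $e,e'$ be the errors of $\mu,\mu'$ on a fresh item that is regular for both. Since $f(m_j)=\theta_j$, Taylor expansion at $m_j$ gives
$$
f(\mu_j)+a_j(X_j-\mu_j)=\theta_j+a_jr_j-\tfrac12f''(m_j)e_je_j'+O(|e_j|^3+|e'_j|^3).
$$
Let $\psi=\sum_{j\in A}v_ja_jr_j$. Let $\xi$ be the sum over $j\in A$ of $v_j$ times the last two terms. For a clean item,
$$
T(X)=v\cdot h+(\delta+\delta')\cdot X+\psi+\xi.\tag{6}
$$

To bound $\xi$, put $G=\operatorname{diag}(v_jf''(m_j))$ and write
$$
e^\top Ge'=\tilde e^\top Ge'+\bar e^\top G\tilde e'+\bar e^\top G\bar e' .
$$
The vector $Ge'$ is independent of the donors of $\mu$, and $G\bar e$ is independent of those of $\mu'$. By Lemma 4(c), this expression has modulus $\lesssim\|e'\|+\|\bar e\|+\|\bar e\|\|\bar e'\|$ w.o.p.

Moreover, w.o.p.,
$$
\sum_{j\in A}|e_j|^3\lesssim\|\tilde e_A\|_\infty\|\tilde e\|^2+\|\bar e\|_\infty\|\bar e\|^2\lesssim\frac{\rho^2}{\sqrt M}+\|\bar e\|^2\le\rho+\|\bar e\|^2 ,
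$$
and the same holds for $e'$. Thus $|\xi|\lesssim\rho+\|\bar e\|^2+\|\bar e'\|^2$ w.o.p. By Lemma 4(b), Markov's inequality and $Q\le\kappa\mathrm P$, typically
$$
\mathbb E_Q\big[\mathbf 1_{\rm clean}(|\xi|+\|e\|+\|e'\|)\big]\lesssim\rho.\tag{7}
$$
From now on, fix $z,z'$ and an outcome of step 1 of the algorithm for which all these conclusions hold.

**Step 4: Recentering.** Apply Lemma 4 to $\mu''$. Typically its training event holds and, by (5), all its donors are clean. The item budget is then typically respected, by Markov's inequality.

For a clean item that is regular for $\mu''$, equation (6) and $\sum_iL_i=1$ give
$$
T(X)-\sum_iL_iT(x^i)=\psi+\delta\cdot\hat r+\eta,\qquad\eta=\xi-\sum_iL_i\xi^i-\sum_iL_i\psi^i+\delta'\cdot\hat r .
$$
Here $\hat r=r+\bar e''+\tilde e''$. We bound the terms of $\eta$ on these events, averaging over both the item and the training of $\mu''$.

- The terms containing $\xi$ have mean modulus $\lesssim\rho$, by (7) and $\|L\|_\infty\le\ell/M$.
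- Membership in $\mathcal N$ depends only on $S$-votes. Given all labels and $S$-votes, the $\psi^i$ are therefore independent and centered, with variance at most $CK$, and $L$ is fixed. So $\mathbb E|\sum_iL_i\psi^i|\lesssim\sqrt{K/M}=\rho$.
- By (4), Lemma 1(b) and Lemma 4, w.o.p. $|\delta'\cdot r|+|\delta'\cdot\tilde e''|\lesssim\rho$ and
$$
|\delta'\cdot\bar e''|\lesssim\sqrt\rho\,\|\bar e''\|+\rho\operatorname{dist}(\bar e'',\mathcal V)\lesssim\rho+\|\bar e''\|^2 .
$$

Let $\tilde Q$ be $Q$ conditioned on the item being clean and regular for $\mu''$, and let $\tilde{\mathbb E}$ be its expectation. This law is $\mathrm P$ conditioned on $Y=y$ and on an event determined by $X_S$, and $\tilde Q\le2\kappa\mathrm P$. By Markov's inequality, for a typical training outcome,
$$
\tilde{\mathbb E}|\eta|\lesssim\rho,\qquad\tilde{\mathbb E}\|\bar e''\|^2\lesssim\rho,\qquad\|\tilde{\mathbb E}rr^\top\|\lesssim1,\qquad\|\tilde e''\|\lesssim\rho\ \text{ w.o.p.}\tag{8}
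$$
Fix such an outcome.

**Step 5: The mean of $w$.** Put $\varphi=\delta\cdot\hat r$ and
$$
\chi=\operatorname{clip}_\tau(\psi+\varphi+\eta)-\operatorname{clip}_\tau(\psi+\varphi).
$$
Then $|\chi|\le\min(|\eta|,2\tau)$, so $\tilde{\mathbb E}\chi^2\lesssim\sqrt K\rho$. By (8) and Cauchy–Schwarz,
$$
\|\tilde{\mathbb E}[\chi\hat r]\|\lesssim(\tilde{\mathbb E}\chi^2)^{1/2}(1+\sqrt\rho)+\rho\,\tilde{\mathbb E}|\eta|\lesssim K^{1/4}\rho .
$$

Both $a_j$ and $\mu''$ are functions of $X_S$. Lemma 1(a), given $X_S$, therefore yields $\tilde{\mathbb E}[\psi\hat r_j]=v_j\tilde{\mathbb E}[a_j(1-m_j^2)]$ for every $j$. For $j\in S$, both sides vanish. Since $f'(m_j)(1-m_j^2)=1$, we have $a_j(1-m_j^2)=1+O(|e_j|+|e_j'|)$. Then (7) gives $\|\tilde{\mathbb E}[\psi\hat r]-v\|\lesssim\rho$.

Let $\bar w=\tilde{\mathbb E}w$. As $K^{1/4}\rho\le\sqrt K\kappa^{-D/2}$, taking $D$ large gives
$$
\Big\|\bar w-\tilde{\mathbb E}\big[(\operatorname{clip}_\tau(\psi+\varphi)-\psi)\hat r\big]\Big\|\le\frac{\sqrt K}{2\kappa}.\tag{9}
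$$
By Lemma 1(b), $|\psi|\le\tau/2$ w.o.p. If $\delta=0$, then (9) gives $\|\bar w\|\le\sqrt K/\kappa$.

Suppose instead that (3) holds. Whenever $|\psi|\le\tau/2$,
$$
\big(\operatorname{clip}_\tau(\psi+\varphi)-\psi\big)\varphi\ge\min(\varphi^2,K).
$$
Given $X_S$, the function $\varphi$ is affine in $X_A$ with slope $\delta_A$. Taking the inner product with $\delta$ in (9) and applying Lemma 1(c) gives $\delta\cdot\bar w\ge cK$. Hence $\|\bar w\|\ge c\sqrt K$.

**Step 6: Sampling error.** By (5) and Lemma 4(a), the law of each item in step 3 of the algorithm is within total variation distance $C/(\kappa M)$ of $\tilde Q$. At a cost of $O(1/\kappa)$, we may assume that all $2M$ items are drawn from $\tilde Q$.

The covariance $\Sigma$ of $w$ satisfies
$$
0\preceq\Sigma\preceq2\tau^2\big(\tilde{\mathbb E}rr^\top+\tilde{\mathbb E}e''e''^\top\big).
$$
By (8), $\|\Sigma\|_F\lesssim K(\sqrt K+\rho^2)\lesssim K^{3/2}$. For large $D$, it follows that $\|\Sigma\|_F/M\le K/\kappa^2$.

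The statistic $\hat w_1\cdot\hat w_2$ has mean $\|\bar w\|^2$ and variance
$$
\frac{2\bar w^\top\Sigma\bar w}{M}+\frac{\|\Sigma\|_F^2}{M^2}\le\frac{2K\|\bar w\|^2}{\kappa^2}+\frac{K^2}{\kappa^4}.
$$
In both cases of Step 5, Chebyshev's inequality puts it on the correct side of $K/\kappa$ with probability $1-O(\kappa^{-2})$. ∎

### D.5 Proof of Theorem 1(2)

In this subsection, $c$ and $C$ are absolute constants. Let $u$ equal $1$ with probability $\frac89$ and $-2$ with probability $\frac19$. Thus
$$
\mathbb Eu=\tfrac23,\qquad\mathbb Eu^2=\tfrac43,\qquad\mathbb Eu^3=0 .
$$
For $\alpha>0$, put $m_0=\tanh\alpha$, $\sigma^2=1-m_0^2$ and
$$
G(t)=\log\cosh(\alpha+t)-\log\cosh\alpha-m_0t .
$$
Then $0\le G(t)\le t^2/2$ and $|G(t)-\sigma^2t^2/2|\le C|t|^3$. The next lemma ensures that the informative panel below has only one phase in each class.

**Lemma 5.** For some $\alpha\in(0,\frac14]$, we have $\mathbb EG(tu)\le\frac23\sigma^2t^2$ for all real $t$.

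*Proof.* The fourth derivative of $\log\cosh$ is $2\operatorname{sech}^2\cdot(3\tanh^2-1)$, which is negative on $[-\frac12,\frac12]$. For $|t|\le\frac18$, the claim follows from Taylor's theorem and $\mathbb Eu^3=0$.

For $|x|\ge\frac18$, we have $\log\cosh x\le(1-c_1)x^2/2$ with an absolute $c_1>0$. Also $G''(x)\le\operatorname{sech}^2x+\alpha$ for all $x$. Hence $G(x)\le(1-c_1+\alpha)x^2/2$ for $|x|\ge\frac18$. Choose $\alpha$ so small that $1-c_1+\alpha\le\sigma^2$. Since $|u|\ge1$, this covers $|t|\ge\frac18$. ∎

Fix this $\alpha$, and define
$$
\beta=\frac\alpha{m_0},\qquad\frac1V=\frac1\beta-\sigma^2,\qquad V'=\frac94V,\qquad\frac1{\beta'}=\frac43\sigma^2+\frac1{V'} .
$$
Here $V>0$ because $\sinh\alpha\cosh\alpha>\alpha$. We describe two blocks of $k$ judges. Each produces votes $X$ and a uniform sign $s$.

**Herding Block.** The votes are independent of $Y$, with law proportional to $\exp(\frac\beta{2k}(\sum_jx_j)^2)$. By Gaussian integration, they are independent given a common field $t$, whose density is proportional to $e^{-kg(t)}$ with $g(t)=t^2/(2\beta)-\log\cosh t$.

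The function $g$ is even. On $[0,\infty)$ it has its unique minimum at $\alpha$, with $g''(\alpha)=1/V$ and $g(t)-g(\alpha)\ge c(t-\alpha)^2$. Put $s=\operatorname{sign}t$ and $Z=\sqrt k(|t|-\alpha)$. These variables are independent. Given them, the coordinates of $sX$ are independent, each with field $\alpha+Z/\sqrt k$.

On $z>-\alpha\sqrt k$, the density of $Z$ is proportional to $e^{-F(z)}$, where $F(z)\ge cz^2$ and $|F(z)-z^2/(2V)|\le C|z|^3/\sqrt k$. Integrating the bound $|e^{-F}-e^{-F_0}|\le|F-F_0|e^{-\min(F,F_0)}$, with $F_0=z^2/(2V)$, shows that
$$
d_{\rm TV}\big(Z,N(0,V)\big)\le C/\sqrt k.\tag{10}
$$

**Informative Block.** Draw loadings $u_1,\dots,u_k$ as independent copies of $u$, and keep them fixed across items. Put $s=2Y-1$. Given $s$, let $sX$ have law proportional to
$$
\exp\Big(\alpha\sum_jx_j+\frac{\beta'}{2k}\Big(\sum_ju_j(x_j-m_0)\Big)^2\Big).
$$
Then $X$ follows an Ising model with shared couplings $\beta'u_ju_l/k$ and fields $s(\alpha-\beta'm_0\bar u\,u_j)$, where $\bar u$ is the average loading.

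By Gaussian integration, the coordinates of $sX$ are independent given a variable $Z$, with fields $\alpha+u_jZ/\sqrt k$. The density of $Z$ is proportional to $e^{-F}$, where now
$$
F(z)=\frac{z^2}{2\beta'}-\sum_jG\Big(\frac{u_jz}{\sqrt k}\Big).
$$
Let $\varepsilon$ be the distance from $\frac19$ of the fraction of loadings equal to $-2$. The sum differs from $k\,\mathbb EG(uz/\sqrt k)$ by at most $2\varepsilon z^2$.

Call the loadings *admissible* if $\varepsilon\le1/(8V')$. This fails with probability at most $2e^{-ck}$. For admissible loadings, Lemma 5 and the bounds on $G$ give
$$
\frac{z^2}{4V'}\le F(z)\le\frac{z^2}{2\beta'},\qquad\Big|F(z)-\frac{z^2}{2V'}\Big|\le C\Big(\varepsilon z^2+\frac{|z|^3}{\sqrt k}\Big).
$$
Consequently,
$$
d_{\rm TV}\big(Z,N(0,V')\big)\le C(\varepsilon+k^{-1/2}),\qquad\mathbb E\varepsilon\le k^{-1/2}.\tag{11}
$$
Also $|Z|\le\alpha\sqrt k/4$, except with probability $Ce^{-ck}$. On that event all fields of $sX$ are at least $\alpha/2$. Majority vote within the block therefore has risk at most $Ce^{-ck}$.

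**Comparing the Blocks.** Let $n'=n+2$. We claim that, after averaging over the loadings, the two blocks give joint laws of votes and signs on $n'$ items that satisfy
$$
d_{\rm TV}\le Cn'/\sqrt k.\tag{12}
$$
By (10) and (11), we may make the latent variables Gaussian at this cost. Then both blocks are described by $Z_1,\dots,Z_{n'}\sim N(0,V')$, independent of the signs and loadings. The herding block is the case in which every loading equals $\frac23$.

Condition on the signs and on $\mathbf Z=(Z_i)$, and suppose $\|\mathbf Z\|^2\le k$. The vote records of the $k$ judges are now independent and identically distributed. Put
$$
d_i(u)=\tanh\Big(\alpha+\frac{uZ_i}{\sqrt k}\Big)-\tanh\Big(\alpha+\frac{2Z_i}{3\sqrt k}\Big),\qquad\sigma_i^2=\operatorname{sech}^2\Big(\alpha+\frac{2Z_i}{3\sqrt k}\Big)\ge c .
$$
For independent copies $u,u'$, the chi-square divergence for one judge satisfies
$$
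1+\chi^2=\mathbb E\prod_i\Big(1+\frac{d_i(u)d_i(u')}{\sigma_i^2}\Big)\le\mathbb Ee^{\Delta},\qquad\Delta=\sum_i\frac{d_i(u)d_i(u')}{\sigma_i^2}.
$$
Here $|\Delta|\le C\|\mathbf Z\|^2/k$. Since $\mathbb Eu=\frac23$, we have $|\mathbb Ed_i(u)|\le CZ_i^2/k$, and hence $\mathbb E\Delta\le C\|\mathbf Z\|^4/k^2$. It follows that $\chi^2\le C\|\mathbf Z\|^4/k^2$.

Summing the Kullback–Leibler divergences over judges and applying Pinsker's inequality gives a total variation distance of at most $C\|\mathbf Z\|^2/\sqrt k$. This bound is trivial when $\|\mathbf Z\|^2>k$. Averaging over $\mathbf Z$ proves (12).

**Hiding the Informative Block.** Divide the judges into $q$ blocks of nearly equal size. In model $l$, block $l$ is informative and the others are independent herding blocks. For admissible loadings and large $K$, this model lies in $\mathcal D_K(Cq,c/q)$ and has couplings of the stated form.

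Let $\mathrm P_0$ be the law in which all blocks herd. Let $s_l,s_l'$ be the signs of block $l$ on the two test items, and code the rule's answer as $\hat g\in\{\pm1\}$. In model $l$, the correct answer is $s_ls_l'$.

By (12), the error averaged over $l$ and the loadings is within $Cn'\sqrt{q/K}$ of
$$
\frac1q\sum_l\mathrm P_0(\hat g\ne s_ls'_l)\ \ge\ \frac12-\frac1{2q}\mathbb E_0\Big|\sum_ls_ls_l'\Big|\ \ge\ \frac12-\frac1{2\sqrt q}.
$$
Discarding the inadmissible loadings changes the average by an exponentially small amount. ∎

### D.6 Proof of Theorem 2

We first show that energy differences within one class can be estimated from nearly $K$ items.

**Lemma 6.** Consider a model in $\mathcal B_K$. Let $Q$ be $\mathrm P$ conditioned on $Y=y$ and on an event determined by a known set $S$ of at most $C\kappa$ judges. Fix $z,z'\in\{\pm1\}^K$, and let $D$ be a large constant. From $2K\kappa^D$ draws of $Q$, one can estimate $H_y(z)-H_y(z')$ in polynomial time, with error at most $CK/\sqrt\kappa$ with probability at least $\frac34$.

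*Proof.* Drop the index $y$. Let $A=S^c$, $u=(z-z')_A$, $\bar z=(z+z')/2$ and $g^\star(x)=u\cdot\theta(x)$. Then $H(z)-H(z')=g^\star(\bar z)+O(\kappa)$. Split the draws into two batches of size $M'=K\kappa^D$.

On the first batch, for each $j\in A$, fit an affine function $\hat\theta_j$ of the other votes. Do this by minimizing the average of $\log(1+e^{-2x_j\hat\theta_j})$ over coefficient vectors of $\ell_1$ norm at most $2\lambda$.

This class has Rademacher complexity at most $C\sqrt{\kappa/M'}$. The loss is Lipschitz, and its population excess is at least $c\,\mathbb E(\hat\theta_j-\theta_j)^2$. Hence, with probability $0.99$,
$$
\mathbb E_Q\|(\hat\theta-\theta)_A\|^2\le CK\sqrt{\kappa/M'}\le\sqrt K/\kappa^3.\tag{13}
$$
Put $a_j=\cosh^2\hat\theta_j$ and $\psi=\sum_{j\in A}u_ja_jr_j$. Taylor expansion gives
$$
T:=\sum_{j\in A}u_j\big[\hat\theta_j+a_j(X_j-\tanh\hat\theta_j)\big]=g^\star(X)+\psi+\xi,\qquad|\xi|\le C\|(\hat\theta-\theta)_A\|^2 .
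$$
By the second part of Lemma 1(b), $|\psi|\le\tau/4$ w.o.p.

Let $\Psi$ be the Huber loss, so that $\Psi'=\operatorname{clip}_\tau$, and let $\hat{\mathbb E}$ average over the second batch. Choose $\hat g$ to minimize the convex function
$$
F(g)=\hat{\mathbb E}\,\Psi\big(T-g(X)\big)+u\cdot\nabla g
$$
over affine $g$ with $\|\nabla g\|_\infty\le2\lambda$ and $|g(0)|\le2\lambda K$. The function $g^\star$ is feasible. Our estimate is $\hat g(\bar z)$.

For feasible $g$, put $\varphi=g^\star-g$, $d=\nabla\varphi$ and $\bar\varphi=\operatorname{clip}_{\tau/2}(\varphi)$. If $|\psi|\le\tau/4$, then $\Psi(\psi+\varphi)-\Psi(\psi)\ge\psi\bar\varphi+\bar\varphi^2/2$. Since $\Psi$ is $\tau$-Lipschitz, w.o.p.
$$
F(g)-F(g^\star)\ge\hat{\mathbb E}\big[\psi\bar\varphi+\tfrac12\bar\varphi^2\big]-u\cdot d-2\tau\hat{\mathbb E}|\xi| .
$$
By (13), $2\tau\hat{\mathbb E}|\xi|\le K/\kappa$ with probability $0.99$.

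Apply Hoeffding's inequality on a parameter grid of mesh $K^{-2}$, which has $K^{O(K)}$ points. W.o.p., uniformly in $g$, replacing the first empirical mean by its expectation costs at most $C\tau^2\sqrt{K\kappa/M'}\le K/\kappa$.

By Lemma 1(a),
$$
\mathbb E[\psi\bar\varphi]=\sum_{j\in A}u_j\,\mathbb E\big[a_j(1-m_j^2)\partial_j\bar\varphi\big].
$$
Here $|\partial_j\bar\varphi|\le4\lambda$, and $\partial_j\bar\varphi=d_j$ when $|\varphi|\le\tau/4$. Also $a_j(1-m_j^2)=1+O(|\hat\theta_j-\theta_j|)$. Therefore
$$
|\mathbb E[\psi\bar\varphi]-u\cdot d|\le CK\,Q(|\varphi|>\tau/4)+CK^{3/4}\le\tfrac14\mathbb E\bar\varphi^2+CK^{3/4}.
$$

Since $F(\hat g)\le F(g^\star)$, the minimizer satisfies $\mathbb E\min(\varphi^2,K)\le\mathbb E\bar\varphi^2\le CK/\kappa$. Lemma 1(c) then gives $\|d_A\|^2\le CK/\kappa$. Moreover, some vote vector $x$ has $|\varphi(x)|\le\sqrt K$. Hence
$$
|\varphi(\bar z)|\le\sqrt K+2\|d\|_1\le CK/\sqrt\kappa .\qquad\blacksquare
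$$

**Candidate Labelings.** The coefficients of $\Lambda$, including its constant term, have absolute sum at most $CK$. Sample $t=C'\kappa$ signed monomials with probabilities proportional to the absolute coefficients. Take $C'$ large. By Hoeffding's inequality, at any $x$ with $|\Lambda(x)|\ge\gamma K/2$, their sum has the sign of $\Lambda(x)$ except with probability $K^{-4}$.

Let $\mathcal C$ consist of the sets on which a sum of $t$ signed monomials of degree at most two is positive, together with their complements. Then $|\mathcal C|\le K^{O(\kappa)}$, and each set depends on at most $2t$ judges. By (1), some $E^\star\in\mathcal C$ satisfies $\mathrm P(\mathbf 1_{E^\star}(X)\ne Y)\le K^{-3}$.

**The Rule.** Draw $\kappa^2$ *anchor* items and $n=2K\kappa^{D+4}$ further items. Call $F=E\cap E'$, with $E,E'\in\mathcal C$, *heavy* if it contains at least $n/\kappa$ of these $n$ items.

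For each heavy $F$ and each pair of anchors, run Lemma 6 on $\kappa^3$ disjoint groups formed from the first $n/\kappa$ items in $F$. Let $\hat H_F(z,z')$ be the median of the results.

Call $E$ *consistent* if it is heavy and $|\hat H_{E\cap E'}-\hat H_E|\le\gamma K/4$ for every heavy $E\cap E'$ and every pair of anchors. Find $E$ such that both $E$ and $E^c$ are consistent. Answer "same label" when the two test items fall on the same side of $E$. The running time is $K^{O(\kappa)}$.

**Correctness.** With probability $1-O(1/K)$, all $n$ items have $\mathbf 1_{E^\star}(X)=Y$. For $F\subseteq E^\star$, the items used are then the successive items with $X\in F$ and $Y=1$. In an infinite sample, such items are independent draws from the law in Lemma 6. The same holds for $F\subseteq(E^\star)^c$ and $Y=0$.

Each median fails with probability at most $e^{-c\kappa^3}$. A union bound shows that, for all these sets $F$, the estimates are within $\gamma K/10$ of $H_y(z)-H_y(z')$ for the corresponding class $y$. W.o.p. both $E^\star$ and its complement are heavy. They are therefore consistent, so the rule finds some $E$.

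W.o.p. two anchors have different labels, and then $|\Lambda(z)-\Lambda(z')|\ge\gamma K$ by (1). Suppose a consistent set had heavy intersections with both $E^\star$ and $(E^\star)^c$. On these anchors, the two estimates would differ by at least $4\gamma K/5$. Consistency allows a difference of at most $\gamma K/2$, a contradiction.

By Hoeffding's inequality and a union bound, w.o.p. every intersection that is not heavy has probability at most $2/\kappa$. Thus each of $E$ and $E^c$ lies, up to probability $2/\kappa$, on one side of $E^\star$. Both sides have probability at least $\gamma/2$, so $E$ and $E^c$ lie on opposite sides.

Hence $\mathbf 1_E(X)$ agrees with $Y$, or with $1-Y$, except with probability $O(1/\kappa)$. This gives $\mathcal R\le C/\log K$. ∎
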